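\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}

\title{The probability mass function of the Poisson distribution of order $k$
takes no value three times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Poisson distribution of order $k$ is the compound Poisson distribution in which jumps of
sizes $1,\dots,k$ all occur at the same rate $\lambda$.
For $k\ge2$ its probability mass function (pmf) can have several peaks, so its shape does not
prevent a value from being repeated many times.
We prove that, for every $k\ge1$ and every $\lambda>0$, no three of the probabilities are equal.
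In particular there is never a triple mode, and there are never three consecutive equal
probabilities. This answers two questions of Mane.
We also prove, for $k\ge2$, that a rate at which the probabilities at $a$ and $n$ agree is an
algebraic integer of degree exactly $n$ if $a=0<n$, and of degree exactly $n-1$ if $1\le a\le k<n$.
The proofs combine inequalities for the pmf with $p$-adic arguments and classical theorems on the
prime factors of consecutive integers.
\end{abstract}

\end{frontmatter}

\section{\label{sec:intro}Introduction}
Among the compound Poisson distributions of Adelson \cite{Adelson}, those with equal rates for the
jump sizes $1,\dots,k$ have been studied in their own right. We use the definition in \cite{KP}.
\begin{definition}
Let $k\ge1$ be an integer and let $\lambda>0$. The Poisson distribution of order $k$ with rate
$\lambda$ has the probability mass function (pmf)
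\begin{equation}
f_k(n;\lambda)=e^{-k\lambda}\sum_{n_1+2n_2+\dots+kn_k=n}
\frac{\lambda^{n_1+\dots+n_k}}{n_1!\cdots n_k!}\,,\qquad n\ge0 .
\end{equation}
\end{definition}
\noindent
We ask how many times this pmf can take the same value.
For the ordinary Poisson distribution ($k=1$) the answer is twice, because the ratios of consecutive
probabilities decrease strictly. For $k\ge2$ that argument fails.
Kwon and Philippou \cite{KP} tabulated double modes at nonadjacent integers for $k=2,3,4$, and
Mane \cite{ManeStructure} exhibited parameters with four peaks.
A horizontal line can therefore cross the histogram many times.

Two special cases of the question have been raised.
Mane \cite[Sec.~5]{ManeAnalytical}, in a conditional derivation of a lower bound for the mode,
reported that computation never produced three consecutive equal probabilities, and left the proof open.
The existence of a triple mode is posed as an open question in
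\cite{ManeAsymptotic,ManeDouble,ManeStructure}, and in \cite{ManeDouble} even for the case
where one of the modes is zero. We know of no published proof in either case.

Our main result (Theorem \ref{thm:main}) is that {\em for all $k\ge1$ and $\lambda>0$, no three
values of $f_k(\,\cdot\,;\lambda)$ are equal}, whatever their positions and their height.
The reason is arithmetic. A rate at which two probabilities agree is an algebraic integer, and all
of its conjugates satisfy the same equation.
Our second result (Theorem \ref{thm:irred}) gives, for $k\ge2$, the exact degree of this algebraic
integer when the smaller of the two positions is at most $k$.
It rests on two irreducibility theorems of Schur \cite{Schur}.

Schur's theorems do not apply when all the positions exceed $k$, because the lowest coefficient of
the relevant polynomial can then have large prime factors. Most of the work concerns this case.
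We first confine a hypothetical triple to the interval $[k+1,3k]$ by real inequalities.
We then use a second divided difference across the three positions to control the large prime factors.
The use of valuations of roots to bound the degrees of factors follows the Newton polygon method of
Filaseta \cite{Filaseta} and Allen and Filaseta \cite{AF}.
No step depends on machine computation.

Sec.~\ref{sec:notation} fixes the notation.
Sec.~\ref{sec:ineq} proves the inequalities we need, and Sec.~\ref{sec:pmf} uses them to locate a
possible triple.
Sec.~\ref{sec:irred} treats irreducibility, and Sec.~\ref{sec:three} proves the main theorem.
Sec.~\ref{sec:conc} contains closing remarks.

\section{\label{sec:notation}Basic notation and definitions}
Unless stated otherwise, $k\ge2$ is fixed. Put $K=k+1$ and $\kappa=kK/2$.
As in \cite{ManeAnalytical}, we write $p_n=e^{k\lambda}f_k(n;\lambda)$, with $p_n=0$ for $n<0$.
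We also put $\Delta_n=p_n-p_{n-1}$ and $P_n=n!\,p_n$.
Let $S(x)=x+\dots+x^k$, and let $A(n,j)$ be the coefficient of $x^n$ in $S(x)^j$.
We shall use these standard facts.
\begin{enumerate}
\item
We have $\sum_n p_nx^n=e^{\lambda S(x)}$, so $p_n=\sum_jA(n,j)\lambda^j/j!$.
Thus $P_n$ is a monic polynomial of degree $n$ in $\mathbb Z[\lambda]$.
Its lowest power of $\lambda$ is $\lambda^{\lceil n/k\rceil}$.
\item
The sequence $A(\,\cdot\,,j)$ is unimodal and symmetric about $jK/2$, since it is a convolution of
symmetric unimodal sequences. Hence, for $a<b$,
\begin{equation}\label{eq:sign}
A(a,j)\ge A(b,j)\ \text{ if } jK\le a+b,\qquad A(a,j)\le A(b,j)\ \text{ if } jK\ge a+b .
\end{equation}
\item
For $j\ge1$, expanding $S^j=x^j(1-x^k)^j(1-x)^{-j}$ and using the symmetry gives
\begin{align}
A(n,j)&=\sum_{0\le i<n/k}(-1)^i\binom ji\binom{n-ik-1}{j-1},\label{eq:incl}\\
A(n,j)&=\binom{jK-1-n}{j-1}\qquad\text{if }(j-1)k<n\le jk.\label{eq:low}
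\end{align}
\item
Adelson's recurrence \cite{Adelson} is
\begin{equation}\label{eq:rec}
np_n=\lambda\sum_{j=1}^kjp_{n-j}\,.
\end{equation}
For indices up to $k$, the recurrence of Kostadinova and Minkova \cite{KM} reduces to
\begin{equation}\label{eq:three}
P_{n+1}=(\lambda+2n)P_n-n(n-1)P_{n-1}\qquad(1\le n<k).
\end{equation}
\item
For every $\lambda>0$ we have $p_1<p_2<\dots<p_k$ \cite[Lemma 1]{KP}.
\end{enumerate}
Apart from the pairs in the last item, any two probabilities agree at exactly one rate.
\begin{lemma}\label{lem:cross}
Let $0\le a<b$, with $a=0$ or $b>k$. Then $p_b-p_a$ has exactly one positive root.
It is negative for smaller positive $\lambda$ and positive for larger $\lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:sign}, every negative coefficient precedes every positive one.
The leading coefficient is positive.
The coefficient of index $j=\lceil a/k\rceil$ is negative: either $b>jk$ and $A(b,j)=0$, or
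$j\ge2$ and \eqref{eq:low} applies to both $a$ and $b$. Now apply Descartes' rule of signs.
\end{proof}
\noindent
For $n>k$, we denote the positive root of $\Delta_n$ by $\lambda_n$ and call it a threshold.

\section{\label{sec:ineq}Inequalities}
\subsection{A differential recurrence}
Let $\theta=\lambda\,d/d\lambda$. The identity $(1-x)xS'=(K-kx)S-kx$, multiplied by
$\lambda e^{\lambda S}$, yields
\begin{equation}\label{eq:dp}
(K\theta-n)p_n=(k\theta-n+1+k\lambda)p_{n-1}\,.
\end{equation}
Subtracting this from the same equation for $n+1$ gives
$(K\theta-n-1)\Delta_{n+1}=(k\theta-n+1+k\lambda)\Delta_n$.
With $y=(n+1)/K$, the two equations can be written
\begin{align}
(\theta-n/K)(Kp_n-kp_{n-1})&=(k\lambda+1-n/K)\,p_{n-1}\,,\label{eq:dp2}\\
(\theta-y)(K\Delta_{n+1}-k\Delta_n)&=(k\lambda+2-y)\,\Delta_n\,.\label{eq:dD}
\end{align}
In particular, the function $I(\lambda)=\lambda^{-y}(K\Delta_{n+1}-k\Delta_n)$ satisfies
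\begin{equation}\label{eq:I}
I'(\lambda)=\lambda^{-y-1}(k\lambda+2-y)\,\Delta_n\,.
\end{equation}

Now let $n\ge2k+2$. Put
\[
J=\lceil (n-1)/k\rceil,\qquad N=JK-n-1,\qquad z=N/K=J-y .
\]
Then $J\ge3$ and $J-2\le N\le k+J-3$, so $z>0$. Define also
\[
E_j=A(n-1,j)-A(n,j),\qquad W_j=\frac{E_j\lambda^j}{j!},\qquad
\varphi(u)=\frac{k\lambda}{u+1}-\frac{y-2}{u}\,.
\]
Thus $\sum_{j\ge J}W_j=-\Delta_n$. By \eqref{eq:sign}, $W_j\ge0$ if $jK\le2n-1$ and $W_j\le0$ if
$jK\ge2n-1$. By symmetry, $E_j$ is the coefficient of $x^{jk-n+1}$ in $(1-x^k)^j(1-x)^{1-j}$, so
\begin{equation}\label{eq:E}
E_{J+i}=\sum_{h=0}^i(-1)^h\binom{J+i}{h}\binom{N+i+(i-h)k}{J+i-2}.
\end{equation}
All the powers of $\lambda$ in \eqref{eq:dp2} and \eqref{eq:dD} have exponent at least $J>y$.
We may therefore invert the operators on the left term by term, and we obtain
\begin{gather}
K\Delta_n=\sum_{j\ge J}\frac{A(n-1,j)\,\lambda^j}{j!\,(j+1-n/K)}
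\Bigl[k\lambda-(j-1)\Bigl(1+\frac1{j-n/K}\Bigr)\Bigr],\label{eq:sum1}\\
k\Delta_n-K\Delta_{n+1}=\sum_{j\ge J}W_j\,\varphi(j-y).\label{eq:sum2}
\end{gather}

\subsection{Ordering of the thresholds}
The next statement is suggested by the plots in \cite{ManeStructure,ManeConvex}.
We need it in order to restrict the positions of three equal values.
\begin{proposition}\label{prop:order}
For $k\ge2$, we have $\lambda_n<\lambda_{n+1}$ whenever $n\ge k+2$ and $n\ne2k+1$.
\end{proposition}
\begin{proof}
We must show that $\Delta_{n+1}(\lambda_n)<0$, or equivalently that $I(\lambda_n)<0$.
There are four cases.

\medskip\noindent{\em Case 1: $k+2\le n\le2k$.}
Here $y<2$, and $\lambda^2$ divides $\Delta_n$ and $\Delta_{n+1}$, so $I(0+)=0$.
By \eqref{eq:I}, $I'<0$ on $(0,\lambda_n)$.

\medskip
The next two cases cover $J=3$, that is, $2k+2\le n\le3k+1$.
In this range $y-2=1-z$ and $0<3-n/K=(N+1)/K\le\min(1,2z)$.
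Since $(j-1)(1+1/(j-2))\ge4$, with strict inequality for $j\ge4$, eq.~\eqref{eq:sum1} gives
\begin{equation}\label{eq:four}
k\lambda_n>4\qquad(2k+2\le n\le3k+1).
\end{equation}
Write $G_j=\varphi(j-y)=\varphi(z+j-3)$. For $0<u<u'$,
\begin{equation}\label{eq:compare}
\varphi(u)>\varphi(u')\iff k\lambda>(1-z)(1+1/u)(1+1/u').
\end{equation}
Hence $G_4>G_5>\dots$ whenever $k\lambda>4$. These numbers tend to zero, so they are positive.

\medskip\noindent{\em Case 2: $J=3$ and $z\ge1/3$.}
Take $\lambda=\lambda_n$, and let $j_0$ be the least $j$ with $jK>2n-1$.
If $n=2K$, then $j_0=4$ and $z\ge2/3$, and \eqref{eq:compare} gives $G_3>G_4$.
If $n>2K$, then $j_0\ge5$, and \eqref{eq:compare} gives $G_3>G_5$ because
$\frac23\cdot4\cdot\frac{10}7<4$.
In both cases every term of $\sum_jW_j(G_j-G_{j_0})$ is nonnegative, and the first is positive.
Since $\sum_jW_j=0$, the right side of \eqref{eq:sum2} is positive.

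\medskip\noindent{\em Case 3: $J=3$ and $z<1/3$.}
Put $T=6/(1+z)$. For $j=3,4,5$, the quantity $(j-1)(1+1/(j-3+2z))$ equals
\[
2+\frac1z,\qquad \frac{6(1+z)}{1+2z},\qquad 4+\frac2{1+z},
\]
and for $j\ge6$ it exceeds $6$. All these values are at least $T$, so $T\le k\lambda_n$ by
\eqref{eq:sum1}. By \eqref{eq:I}, $I$ is nonincreasing on $[T/k,\lambda_n]$.
It therefore suffices to prove that $\sum_jw_jG_j>0$ at $\lambda=T/k$, where
$w_j=6W_j/(K\lambda^3)$. Note that $\sum_jw_j\ge0$ at this rate.

From \eqref{eq:E} we have $E_3=N$ and
\[
2E_4=kK+N(2K-5-3N),\qquad 2E_5=(K-3-2N)\bigl(kK+N(K-3-N)\bigr).
\]
As $K\ge3N+1\ge4$, it follows that $w_3=z$ and $w_4\ge T/8$.

If $K=4$, then $z=1/4$, $T=4.8$ and $w_j\le0$ for $j\ge5$.
Also $G_3=0.84$, $G_4>1.53$ and $G_5<1.15$. Hence
$\sum_jw_jG_j\ge w_3(G_3-G_5)+w_4(G_4-G_5)>0$.

Let $K\ge5$. Then $K-3-2N\ge\max(K-5N,0)$, so $w_5\ge(T^2/40)\max(1-5z,0)$.
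To bound $w_6$, put $e_i=A(i,6)-A(i-1,6)$.
Since $(1-x)^2S^6=x^2(1-x^k)^2S^4$ and $A(i,4)\le k^3$, we have $e_i-e_{i+1}\le2k^3$.
Symmetry gives $e_{3K+1}=-e_{3K}$, so $e_{3K}\le k^3$. Therefore
$-E_6=e_n\le(2N+3)k^3\le5Nk^3$, and $w_6\ge-9z/(1+z)^3$.

The numbers $H_j=(1+z)G_j$ satisfy
\begin{align*}
H_7&=\frac6{z+5}-\frac{1-z^2}{z+4}\le\frac65-\frac8{39}<1,\\
H_4-H_7&=\frac{18}{(z+2)(z+5)}-\frac{3(1-z)}{z+4}\ge1.8(1-0.7z)-0.75(1-z),\\
H_5-H_7&=\frac{12}{(z+3)(z+5)}-\frac{2(1-z^2)}{(z+2)(z+4)}>\frac49\qquad\text{if }z\le\tfrac16,\\
H_6-H_7&=\frac6{(z+4)(z+5)}-\frac{1-z^2}{(z+3)(z+4)}\le\frac3{10}-\frac4{65}<\frac14 .
\end{align*}
Since $w_j\le0$ for $j\ge7$, we have $\sum_jw_jG_j\ge\sum_{j=3}^6w_j(G_j-G_7)$.
We bound these four terms in order, using $(1-5z)/(1+z)\ge1-6z$ and $(1+z)^{-2}\le1-z$:
\begin{align*}
(1+z)^2\sum_jw_jG_j
&\ge(-1+4z-z^2)+\tfrac34(1.05-0.51z)\\
&\qquad+0.4\max(1-6z,0)-\tfrac94z(1-z)\\
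&\ge-0.2125+1.3675z+0.4\max(1-6z,0).
\end{align*}
The last expression is smallest at $z=1/6$, where it exceeds $0.015$.

\medskip\noindent{\em Case 4: $J\ge4$, that is, $n\ge3k+2$.}
By induction on $n$, we may assume $\lambda_{2k+2}<\dots<\lambda_n$.
Take $\lambda=\lambda_n$. Then $p_{n-k}<\dots<p_{n-1}=p_n$.
We apply the averaging argument of \cite[Sec.~5]{ManeAnalytical} in the reverse direction:
eq.~\eqref{eq:rec} gives $np_n<\kappa\lambda p_n$. Hence
\begin{equation}\label{eq:mean}
k\lambda>2n/K,\qquad \lambda>2(J-1)/K .
\end{equation}
Put $z_j=j-y$, $z_*=(n-2)/K$ and $\rho=(y-2)(z_*+1)/(k\lambda z_*)$.
The sign pattern of the $W_j$ says that $W_j(z_*-z_j)\ge0$ for all $j$.
Since $\sum_jW_j=0$, we may subtract $\varphi(z_*)$ from $\varphi$ in \eqref{eq:sum2}. This gives
\begin{equation}\label{eq:sum3}
-K\Delta_{n+1}=\frac{k\lambda}{z_*+1}\sum_{j\ge J}W_j(z_*-z_j)
\Bigl[\frac1{z_j+1}-\frac{\rho}{z_j}\Bigr].
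\end{equation}
With $m=n-1\le Jk$, eq.~\eqref{eq:mean} gives
\[
2\rho<\frac{(m-2k)(m+k)}{m^2-1}\le1-\frac km\le1-\frac1J .
\]
For $J=4$ the first fraction is at most $2/3$, because $m(m-3k)+2\le6k^2$.
Increasing $\rho$ can only decrease the sum in \eqref{eq:sum3}.
We may thus replace $\rho$ by $1/3$ if $J=4$, and by $(J-1)/(2J)$ if $J\ge5$.

The terms with $j>J$ have $z_j>1$, so they are nonnegative, and the term $j=n>J+1$ is positive.
We are done unless the term $j=J$ is negative. This means $z<1/2$ if $J=4$, and
$z<(J-1)/(J+1)$ if $J\ge5$. We show that the term $j=J+1$ then compensates for it.

Since $1/K\le z/(J-2)$, we have $z_*-z=J-2z-3/K>2$. Hence $z_*-z-1\ge(z_*-z)/2$.
The ratio of the two brackets satisfies
\[
z\,\frac{\rho/z-1/(z+1)}{1/(z+2)-\rho/(z+1)}\le Q:=
\begin{cases}2(1-2z),&J=4,\\ J-1-(J+1)z,&J\ge5.\end{cases}
\]
It is therefore enough to prove $zW_{J+1}/(2W_J)\ge Q$.
By \eqref{eq:E} and $J-2\le N\le K-1$,
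\begin{align*}
\frac{E_{J+1}}{E_J}&=\frac{N+K-J+2}{J-1}\prod_{i=0}^{J-3}\frac{N+K-i}{N-i}-\frac{(J+1)(N+1)}{J-1}\\
&\ge\frac K{J-1}\Bigl[(1+1/z)^{J-2}-(J+1)\Bigr].
\end{align*}
Put $B=z(1+1/z)^{J-2}/(J+1)-z$. If $B\ge0$, then $zW_{J+1}/(2W_J)\ge B$ by \eqref{eq:mean}.
As $Q>0$, it remains to check that $B\ge Q$.
For $J=4$ we have $B-Q=(4z-1)^2/(5z)$.
For $J\ge5$, the arithmetic--geometric mean inequality gives $(1+z)^3\ge27z^2(1-z)$, so
\[
z(1+1/z)^{J-2}\ge27\cdot2^{J-5}(1-z)\ge(J^2-1)(1-z).
\]
Hence $B\ge J-1-Jz\ge Q$.
\end{proof}

\subsection{Two estimates at a fixed rate}
\begin{lemma}\label{lem:fixed}
For $k\ge3$ and $\lambda=5.6/K$, we have $p_{2k}<p_{2k+1}$ and $p_{3k+1}<p_{2k+1}$.
\end{lemma}
\begin{proof}
Put $t=5.6$ and $x=1/K\le1/4$.
By \eqref{eq:incl}, the coefficient of $\lambda^j/j!$ in $\Delta_{2k+1}$ is
$\binom{2k-1}{j-2}-j\binom{k-1}{j-2}$. It is nonnegative for $j\ge4$ by \eqref{eq:sign}.
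For $j=2,\dots,7$ its values are
\begin{gather*}
-1,\quad 3-K,\quad 3(K-2),\quad \tfrac12(K-2)(K^2+K-10),\quad \tfrac5{12}(K^2-4)(K-3)^2,\\
\tfrac1{24}(K-2)(K-3)(5K^3-27K^2+10K+84).
\end{gather*}
The terms $j\le6$ of $\Delta_{2k+1}/\lambda^2$ add up to
\[
-\frac12-\frac t6(1-3x)+\frac{t^2}8x(1-2x)+\frac{t^3}{240}(1-2x)(1+x-10x^2)
+\frac{t^4}{1728}(1-4x^2)(1-3x)^2 .
\]
Expanding, and rounding each coefficient down, we see that this is at least
\[
\psi(x)=-0.133+2.57x-13.8x^2+28.2x^3-20.5x^4 .
\]
The function $\psi$ is concave on $[0,1/4]$, with $\psi(0.09)>0.005$ and $\psi(1/4)>0.007$.
So it is positive on $[0.09,1/4]$.
For $x\le0.09$, the term $j=7$ is at least $0.227(1-10.4x)$.
The concave function $\psi(x)+0.227(1-10.4x)$ is positive at $0$ and at $0.09$.
This proves the first inequality.

The coefficient of $\lambda^j/j!$ in $p_{3k+1}-p_{2k+1}$ vanishes for $j<3$. For $j\ge3$ it is
\[
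\binom{3k}{j-1}-(j+1)\binom{2k}{j-1}+\binom{j+1}2\binom k{j-1}.
\]
After division by $kK$, its values for $j=3,\dots,8$ are
\begin{gather*}
-\tfrac12,\quad-\tfrac12(k-2),\quad\tfrac32(k-1),\quad\tfrac16(k-1)(2k-3)(k+4),\\
\tfrac1{144}(k-1)(49k^3-45k^2-274k+360),\\
\tfrac1{80}(k-1)(17k^4-63k^3-8k^2+252k-240).
\end{gather*}
For $k\ge3$, the cubic factor is at most $49K^2(k-2)$ and the quartic factor is at most $17K^3(k-2)$.
For $j\ge9$, the undivided coefficient is at most
\[
A(3k+1,j)\le\binom{3k}{j-1}\le\frac{3^{j-1}k(k-1)(k-2)K^{j-4}}{(j-1)!}\,.
\]
So the terms $j\ge7$ of $(p_{3k+1}-p_{2k+1})/(kK\lambda^3)$ total at most $(1-2x)(1-3x)$ times
\[
\frac{49t^4}{144\cdot7!}+\frac{17t^5}{80\cdot8!}+\sum_{j\ge9}\frac{3^{j-1}t^{j-3}}{(j-1)!\,j!}
<0.0665+0.0291+0.0171<0.113 .
\]
(The first term of the series is below $0.01384$, and successive ratios are below $0.187$.)
Since $t^2/80=0.392$ and $t^3/2160<0.0814$, we obtain
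\begin{align*}
\frac{p_{3k+1}-p_{2k+1}}{kK\lambda^3}
&\le-0.2+0.35x\\
&\qquad+(1-2x)\bigl[0.392x+0.0814(1+\tfrac x2)+0.113(1-3x)\bigr]\\
&\le-0.2+0.35x+(1-2x)(0.195+0.1x)\\
&=-0.0005-0.2(x-0.15)^2<0 .\qedhere
\end{align*}
\end{proof}

\section{\label{sec:pmf}Probability mass function}
We can now say where three equal values beyond $k$ would have to lie.
\begin{proposition}\label{prop:locate}
Let $k\ge2$ and $k<a<b<c$. Suppose that $p_a=p_b=p_c$ at $\lambda=\alpha>0$. Then
\begin{equation}\label{eq:locate}
k\ge3,\qquad a\le2k,\qquad 2k+2\le c\le3k,\qquad \frac4k<\alpha<\frac{5.6}{k+1}\,.
\end{equation}
In particular, $\alpha$ is not an integer.
\end{proposition}
\begin{proof}
Call a sequence single-peaked if its differences are first positive, then zero at most once, and
then negative, where any of these parts may be empty. Such a sequence takes no value three times.
By Prop.~\ref{prop:order}, $(p_n)$ is single-peaked on $[k+1,2k+1]$ and on $[2k+1,\infty)$.
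Hence $a\le2k$ and $c\ge2k+2$.

If $\Delta_{2k+1}>0$, the first part is strictly increasing.
If $\Delta_{2k+2}<0$, the second part is strictly decreasing.
In either case $(p_n)$ would be single-peaked on $[k+1,\infty)$.
Thus $\lambda_{2k+2}\le\alpha\le\lambda_{2k+1}$, and \eqref{eq:four} gives $\alpha>4/k$.
For $k=2$ this is impossible, because $\Delta_5/\lambda^2=-\frac12+\lambda^2/8+\lambda^3/120$ shows
that $\lambda_5<2$.
For $k\ge3$, Lemmas \ref{lem:cross} and \ref{lem:fixed} give $\alpha<5.6/K$, and then
$p_{3k+1}<p_{2k+1}$ at $\lambda=\alpha$.

If $b\le2k+1$, the equality $p_a=p_b$ in the first part gives $p_{2k+1}\le p_b$.
If $b>2k+1$, the equality $p_b=p_c$ in the second part gives the same inequality.
So $p_c\ge p_{2k+1}$, and hence $p_n\ge p_{2k+1}$ throughout $[2k+1,c]$. This forces $c\le3k$.

Finally, the interval for $\alpha$ lies in $(1,2)$ for $k=3,4$, and in $(0,1)$ for $k\ge5$.
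\end{proof}

\section{\label{sec:irred}Irreducibility}
For $0\le a<n$, put $F_{a,n}=n!\,(p_n-p_a)$. This is a monic polynomial of degree $n$ in
$\mathbb Z[\lambda]$, so its roots are algebraic integers.

From now on $\ell$ denotes a prime, and $v$ is the valuation on an algebraic closure of
$\mathbb Q_\ell$, with $v(\ell)=1$.
A root $\beta$ of a monic integer polynomial in this field is a {\em unit root} if $v(\beta)=0$,
and a {\em nonunit root} if $v(\beta)>0$.
Counted with multiplicity, the unit roots are as numerous as the nonzero roots of the reduction
modulo $\ell$. Since the ramification index is at most the degree, a nonunit root of a
polynomial of degree $d$ satisfies
\begin{equation}\label{eq:ram}
v(\beta)\ge1/d .
\end{equation}

The congruence for $P_n$ below is of the type given by Carlitz \cite{Carlitz} for Hermite and
Laguerre polynomials.
\begin{lemma}\label{lem:cong}
Let $0\le a<n$, and let $r\in[0,\ell-1]$ be the residue of $n$ modulo $\ell$.
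Modulo $\ell$, we have $P_n\equiv\lambda^{n-r}P_r$ and
\[
F_{a,n}\equiv\begin{cases}\lambda^{n-r}P_r\,,&n-a>r,\\
\lambda^{n-r}F_{r-n+a,\,r}\,,&n-a\le r.\end{cases}
\]
If $n-a\ne r$, then $F_{a,n}$ has at most $\max(r-1,0)$ unit roots.
\end{lemma}
\begin{proof}
If $r=0$, then $\ell$ divides $n!/j!$ for all $j<n$, so $P_n\equiv\lambda^n$.
For $r\ge1$, write \eqref{eq:rec} as
$P_n=\lambda\sum_{j=1}^{\min(k,n)}j\,(n-1)\cdots(n-j+1)P_{n-j}$.
The terms with $j>r$ vanish modulo $\ell$, and the others have the same coefficients modulo $\ell$
as in the recurrence for $P_r$. Induction on $r$ gives the first congruence.
The second follows from $F_{a,n}=P_n-(n!/a!)P_a$.
The last statement holds because $\lambda$ divides $P_i$ for all $i\ge1$.
\end{proof}

\begin{lemma}\label{lem:val}
Let $s\in\{1,2\}$ and $\ell>s$. Let $\sum_{j\ge s}a_j\lambda^j/j!$ be a polynomial with integers
$a_j$ and $\ell\nmid a_s$. Then each nonzero root $\beta$ satisfies $v(\beta)\le1/(\ell-s)$.
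\end{lemma}
\begin{proof}
We have $v(j!)=0$ for $j<\ell$, and $v(j!)\le(j-1)/(\ell-1)\le(j-s)/(\ell-s)$ for $j\ge\ell$.
If $v(\beta)>1/(\ell-s)$, the term $j=s$ has smaller valuation than every other term, so the sum is
not zero.
\end{proof}

We quote two theorems of Schur \cite{Schur}; see also \cite{AF}.
Let $m\ge1$, and let $a_0,\dots,a_m$ be integers with $|a_0|=|a_m|=1$.
\begin{enumerate}
\item[(S1)] The polynomial $\sum_{j=0}^ma_jx^j/j!$ is irreducible over $\mathbb Q$.
\item[(S2)] The polynomial $\sum_{j=0}^ma_jx^j/(j+1)!$ is irreducible over $\mathbb Q$, unless
$m+1=2^e\ge4$ and it has a factor $x\pm2$, or $m=8$ and it has a quadratic factor.
\end{enumerate}
The exceptions in (S2) do not occur for our polynomials.

\begin{theorem}\label{thm:irred}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] For $n\ge1$, the polynomial $p_n-p_0$ is irreducible over $\mathbb Q$.
Its positive root is an algebraic integer of degree $n$.
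\item[(ii)] For $1\le a\le k<n$, the polynomial $(p_n-p_a)/\lambda$ is irreducible over $\mathbb Q$.
Its positive root is an algebraic integer of degree $n-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is an instance of (S1).
In part (ii), the coefficient of $\lambda$ in $p_n-p_a$ is $-1$, so (S2) applies with $m=n-1$.

Suppose that $n=2^e\ge4$ and that $\beta=\pm2$ is a root.
Let $\ell$ be any prime factor of $n-1$. Then $\beta$ is a unit root.
Lemma \ref{lem:cong} with $r=1$ gives $a=n-1$ and $F_{a,n}\equiv\lambda^{n-1}(\lambda-1)$.
So $\beta\equiv1\pmod\ell$, which forces $\beta=-2$ and $\ell=3$.
Thus $2^e-1$ is a power of $3$, and reduction modulo $8$ shows that $e=2$.
Then $a=k=3$. But $(p_4-p_3)/\lambda=\lambda^3/24+\lambda^2/3+\lambda/2-1$ equals $-1$ at
$\lambda=-2$, a contradiction.

Suppose that $n=9$ and that $h\in\mathbb Z[\lambda]$ is a monic quadratic factor.
Lemma \ref{lem:val} gives $v(h(0))\le2/(\ell-1)$ for every $\ell$, so $h(0)$ divides $12$.
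Both roots of $h$ are therefore unit roots for $\ell=5$ and for $\ell=7$.
Lemma \ref{lem:cong} with $\ell=7$ forces $a=7$, and so $k\ge7$. The same lemma then gives
\[
F_{7,9}\equiv\lambda^7(\lambda^2+2\lambda-2)\pmod7,\qquad
F_{7,9}\equiv\lambda^7(\lambda^2+2\lambda-1)\pmod5 .
\]
Hence $h(0)\equiv19\pmod{35}$. No divisor of $12$, positive or negative, lies in this class.
\end{proof}

\begin{remark}
For $k\ge2$, the rate $r_k$ of \cite{KP}, defined by $p_k=p_0$, has degree $k$.
So does the rate at which $p_{k+1}=p_k$, which is bounded from both sides in
\cite[Sec.~3]{ManeAnalytical}.
At the first double mode \cite{ManeDouble}, with modes $0$ and $m$, the rate has degree $m$.
\end{remark}

\section{\label{sec:three}Three equal values}
\subsection{Results on primes}
We use three classical results.
\begin{enumerate}
\item[(F)] (Faulkner \cite{Faulkner}.) Let $d\ge3$, let $q$ be the least prime with $q\ge2d$, and
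let $c\ge q$. Then $\binom cd$ has a prime factor at least $q$, unless $(c,d)=(10,3)$.
\item[(St)] (St{\o}rmer; see \cite{Lehmer}.) If $c\ge8$ and $c(c-1)$ has no prime factor exceeding
$5$, then $c\in\{9,10,16,25,81\}$.
\item[(B)] (Breusch \cite{Breusch}.) For $x\ge48$, the interval $[x,9x/8]$ contains a prime.
\end{enumerate}

\begin{lemma}\label{lem:primes}
Let $c\ge8$, and let $L$ be the largest prime not exceeding $c$. Then $L\ge2c/3$.
If moreover $c\ge11$ and $c\ge L+2$, then
\begin{enumerate}
\item[(i)] there is a prime in $[2c/3,L)$;
\item[(ii)] there are a prime $\ell$ and a multiple $m$ of $\ell$ such that
$2c/3\le m\le2L+1-c$ and $c-m<\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $c\ge72$, (B) gives $L\ge8c/9$ and a prime $m=\ell$ in $[2c/3,3c/4]$. This proves everything.
For $c<72$, the bound $L\ge2c/3$ holds by inspection. The cases with $c\ge\max(11,L+2)$ are as follows.
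\[
\begin{array}{c|cccccccccc}
L&13&19&23&31&37&43&47&53&61&67\\\hline
\text{largest }c&16&22&28&36&40&46&52&58&66&70\\
m&11&17&19&26&29&37&37&47&47&47
\end{array}
\]
For $L\ne31$, the prime $m$ serves for both parts.
For $L=31$, take the prime $29$ in (i) and $\ell=13$ in (ii).
\end{proof}

\subsection{Denominators of the coefficients}
For $s\in\{1,2\}$ and $j\ge2$, define the polynomial
\[
\Phi_{s,j}(x)=\frac1{j!}\sum_{i=0}^s(-1)^i\binom ji\binom{x-ik-1}{j-1}.
\]
By \eqref{eq:incl}, $\Phi_{s,j}(n)$ is the coefficient of $\lambda^j$ in $p_n$ for
$sk<n\le(s+1)k+1$.
The strict inequality in the next lemma is what will allow us to apply (F).
\begin{lemma}\label{lem:denom}
Let $\ell\ge7$, $s\in\{1,2\}$ and $j>s+1$. Every divided difference of $\Phi_{s,j}$ at distinct
integers has valuation greater than $-2(j-s-1)/(\ell-1)$.
\end{lemma}
\begin{proof}
Divided differences of powers of $x$ at integers are integers, so it is enough to bound the
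coefficients of $\Phi_{s,j}$.
The polynomial $\Psi=j!\,(j-1)!\,\Phi_{s,j}$ has integer coefficients. By Legendre's formula,
\[
v\bigl(j!\,(j-1)!\bigr)=\frac{2j-1-\sigma}{\ell-1},
\]
where $\sigma$ is the sum of all the base-$\ell$ digits of $j$ and of $j-1$.
The claim follows if $\sigma>2s+1$.

Let $r$ be the last digit of $j$. If $r=0$, then $\sigma\ge\ell>2s+1$.
If $r\ge1$, then $\sigma+1$ is twice the digit sum of $j$.
That digit sum exceeds $s+1$ if $j<\ell$, and also if $j>\ell$ and $r>s$.

There remains the case $1\le r\le s$.
A product $(x-e)(x-e-1)\cdots(x-e-\ell+1)$ with $e\in\mathbb Z$ is congruent to $x^\ell-x$
modulo $\ell$. Hence
\[
\Psi\equiv(x^\ell-x)^{(j-r)/\ell}\sum_{i=0}^r(-1)^i\binom ri\binom{x-ik-1}{r-1}\pmod\ell .
\]
The sum is an $r$th difference of a polynomial of degree $r-1$, so it vanishes.
The extra factor $\ell$ in $\Psi$ replaces $\sigma$ in our estimate by $\sigma+\ell-1$, which
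exceeds $2s+1$.
\end{proof}

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
Let $k\ge1$ and $\lambda>0$. There are no integers $0\le a<b<c$ such that
$f_k(a;\lambda)=f_k(b;\lambda)=f_k(c;\lambda)$.
\end{theorem}
\begin{proof}
For $k=1$, the ratio $p_n/p_{n-1}=\lambda/n$ is strictly decreasing, and the result follows.
Let $k\ge2$, and suppose that $p_a=p_b=p_c$ at $\lambda=\alpha>0$.
Let $g\in\mathbb Z[\lambda]$ be the monic minimal polynomial of $\alpha$, and let $d$ be its degree.
Every root of $g$, in any field of characteristic zero, satisfies $p_a=p_b=p_c$.

If $a=0$, Theorem \ref{thm:irred} gives $b=d=c$.
If $1\le a\le k$, then $b>k$, and the same theorem gives $b-1=d=c-1$. Both are impossible.
So $a>k$, and Prop.~\ref{prop:locate} applies. In particular $c\ge8$ and $d\ge2$. Put
\[
X=2k+1-a,\qquad Y=\min(b,2k+1)-a,\qquad\text{so that}\quad1\le Y\le X\le k .
\]
By \eqref{eq:low}, the lowest terms of $p_a-p_b$ and $p_a-p_c$ are $Y\lambda^2/2$ and $X\lambda^2/2$.
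Two observations will be used repeatedly.
\begin{enumerate}
\item[(a)]
If $r$ is the residue of $c$ modulo $\ell$, then $g$ has at most $\max(r-1,0)$ unit roots.
Indeed, $g$ divides $F_{a,c}$ and $F_{b,c}$, and at most one of $c-a$ and $c-b$ equals $r$.
So Lemma \ref{lem:cong} applies.
\item[(b)]
If $\ell\nmid2X$ and $g$ has a nonunit root, then $d\ge\ell-2$.
This follows from \eqref{eq:ram} and Lemma \ref{lem:val}, applied to $p_a-p_c$.
\end{enumerate}

\medskip\noindent
{\em Step 1: no prime $\ell\ge\max(7,2d+1)$ divides $c(c-1)\cdots(c-d+1)$.}

Suppose that $\ell$ is such a prime, and put $\eta=2/(\ell-1)$.
By (a), $g$ has two distinct nonunit roots $\beta,\beta'$.
They are nonzero, and by \eqref{eq:ram} their valuations are at least $\eta$.
Square brackets will denote divided differences.

If $b\le2k$, then
\[
\frac{p_b-p_a}{b-a}=-\frac{\lambda^2}2+\sum_{j>2}\Phi_{1,j}[a,b]\,\lambda^j .
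\]
By Lemma \ref{lem:denom}, at $\lambda=\beta$ the first term has smaller valuation than every other
term. So $\beta$ is not a root, a contradiction.

Let $b\ge2k+1$. Then $\beta$ and $\beta'$ are roots of
\[
R=\frac{(c-b)p_a-(c-a)p_b+(b-a)p_c}{c-b}=\sum_{j\ge2}R_j\lambda^j .
\]
The coefficients of $p_b$ and $p_c$ are given by $\Phi_{2,j}$.
Those of $p_a$ are $\Phi_{1,j}(a)=\Phi_{2,j}(a)+XU_j$, where
\[
U_j=\frac1{2\,(j-1)!}\binom{-X-1}{j-2}.
\]
Hence $R_j=XU_j+DV_j$, where $D=(b-a)(c-a)$ and $V_j=\Phi_{2,j}[a,b,c]$.
We have $U_2=1/2$, $v(U_3)\ge0$, and $v(U_j)\ge-(j-2)\eta/2$ for all $j$.
We also have $V_2=0$, $V_3=1/12$, and $v(V_j)>-(j-3)\eta$ for $j>3$, by Lemma \ref{lem:denom}.

If $v(X)\le v(D)$, the term $R_2\beta^2$ has smaller valuation than every other term of $R(\beta)$.
This is impossible.
If $v(X)>v(D)$, then $v(R_3)=v(D)$, and $v(R_j)>v(D)-(j-3)\eta$ for $j>3$.
The divided difference of $R/\lambda^2$ at $\beta,\beta'$ is
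\[
R_3+\sum_{j>3}R_j\sum_{i=0}^{j-3}\beta^i(\beta')^{j-3-i}.
\]
It must vanish, but its first term has smaller valuation than all the others. This completes Step 1.

\medskip\noindent
{\em Step 2: $g$ has a nonunit root for every prime $\ell\in[2c/3,c]$.}

Let $L$ be the largest prime not exceeding $c$. We first show that $c-L\le d$.
Let $d\ge3$. By Step 1 and (F), either $L<2d$ or $(c,d)=(10,3)$.
In the first case $c-L\le L/2<d$, and in the second $c-L=d$.
Let $d=2$. By Step 1 and (St), $c\in\{9,10,16,25,81\}$.
For $c=9,25,81$ we have $c-L=2$.
If $c=10$, then $X\le4$, and we take $\ell=5$.
If $c=16$, then $X\le7$, and we take $\ell\in\{5,7\}$ not dividing $X$.
In both cases $g$ has a nonunit root by (a), so (b) gives $d\ge3$, a contradiction.

Thus $c-L\le d$, and by (a) $g$ has a nonunit root for the prime $L$.
Every prime $\ell\in[2c/3,c]$ satisfies
\begin{equation}\label{eq:range}
\ell\ge(4k+4)/3\ge k+2,\qquad c-\ell\le c/3\le k .
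\end{equation}
So $L\nmid2X$, and (b) gives $d\ge L-2\ge k\ge c-\ell$. Another use of (a) completes Step 2.

\medskip\noindent
{\em Step 3: we have $b\ge2k+1$, and every prime $\ell\in[2c/3,c]$ satisfies one of}
\begin{align}
&\ell=a\quad\text{and}\quad\ell\mid6k+3-b-c;\label{eq:alt1}\\
&a<\ell<b,\quad\ell\mid3a-b-c\quad\text{and}\quad d\ge\ell-1.\label{eq:alt2}
\end{align}

Fix such a prime $\ell$ and a nonunit root $\beta$ of $g$.
Write $O(\beta^i)$ for a quantity of valuation at least $i\,v(\beta)$. Let $k<n\le c$.
Since $S(x)^\ell\equiv S(x^\ell)\pmod\ell$ and $n<2\ell$, we have
$A(n,\ell+i)\equiv A(n-\ell,i)\pmod\ell$.
Also $(\ell+i)!/(\ell!\,i!)\equiv1\pmod\ell$ for $0\le i<\ell$.
So all the coefficients of $p_n-(\lambda^\ell/\ell!)\,p_{n-\ell}$ have nonnegative valuation.
With $\tau=\beta^\ell/\ell!$ and $q_n=p_{n-\ell}(\beta)$, this gives
\begin{equation}\label{eq:local}
p_n(\beta)=\tfrac12A(n,2)\beta^2+\tfrac16A(n,3)\beta^3+\tau q_n+O(\beta^4).
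\end{equation}
Here $q_n=0$ for $n<\ell$, and $q_\ell=1$. By \eqref{eq:range},
\[
q_n=\beta+\tfrac12(n-\ell-1)\beta^2+O(\beta^3)\qquad(\ell<n\le c).
\]
The equations $p_a=p_b=p_c$ now give
\begin{equation}\label{eq:two}
\tau(q_b-q_a)=\tfrac12Y\beta^2+O(\beta^3),\qquad
\tau(q_c-q_a)=\tfrac12X\beta^2+O(\beta^3).
\end{equation}
Hence $\omega=(q_b-q_a)/(q_c-q_a)$ equals $Y/X+O(\beta)$, and in particular $v(\omega)=0$.

If $\ell>b$, then $\omega=0$. If $\ell=b$, then $v(\omega)<0$. Both are excluded.
If $\ell<a$, then $\omega=(b-a)/(c-a)+O(\beta)$, so $\ell$ divides $Y(c-a)-X(b-a)$.
This number equals $(b-a)(c-2k-1)$ if $b\le2k+1$, and $X(c-b)$ otherwise.
Each factor lies strictly between $0$ and $\ell$, a contradiction.

Thus $a\le\ell<b$. Then $\omega=1+O(\beta)$, so $Y=X$, that is, $b\ge2k+1$.
By \eqref{eq:low}, $A(b,3)-A(c,3)=(c-b)(6k+3-b-c)/2$.
We subtract the equations \eqref{eq:local} for $b$ and $c$, and divide by $c-b$, which is prime to
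$\ell$. The result is
\begin{equation}\label{eq:bc}
\tau\bigl(\tfrac12\beta^2+O(\beta^3)\bigr)=\tfrac1{12}(6k+3-b-c)\beta^3+O(\beta^4).
\end{equation}
If $\ell=a$, then $\tau=O(\beta^2)$ by \eqref{eq:two}, and \eqref{eq:bc} gives \eqref{eq:alt1}.
If $\ell>a$, then $\tau=\frac12X\beta+O(\beta^2)$ by \eqref{eq:two}.
Eq.~\eqref{eq:bc} shows that $\ell$ divides $6k+3-b-c-3X=3a-b-c$.
Moreover $\ell\,v(\beta)-1=v(\tau)=v(\beta)$, so $d\ge\ell-1$ by \eqref{eq:ram}.
This gives \eqref{eq:alt2}.

\medskip\noindent
{\em Step 4: the prime $L$ satisfies neither \eqref{eq:alt1} nor \eqref{eq:alt2}.}

Either alternative gives $L<b$, so $c\ge L+2$.
If $c\le10$, then $L=7$, and $(k,b,c)$ is $(3,8,9)$ or $(4,9,10)$.
Then $6k+3-b-c$ is $4$ or $8$, which excludes \eqref{eq:alt1}.
Alternative \eqref{eq:alt2} requires $a\equiv1$ or $a\equiv4\pmod7$ respectively, and this is
incompatible with $k<a<7$.

So $c\ge11$, and both parts of Lemma \ref{lem:primes} apply.
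If $L=a$, part (i) gives a prime in $[2c/3,a)$, contrary to Step 3.
Therefore $L$ satisfies \eqref{eq:alt2}.
The multiple $3a-b-c$ of $L$ is less than $L$, so it is at most zero. Hence $a<2c/3$.

Now take $\ell$ and $m$ from part (ii) of Lemma \ref{lem:primes}, so that $a<m<L<b$.
Put $r=b-m$ and $\delta=c-b$. Then $r+\delta=c-m\le\min(k,\ell-1)$. By Lemma \ref{lem:cong},
\[
F_{a,b}\equiv\lambda^mP_r\,,\qquad F_{a,c}\equiv\lambda^mP_{r+\delta}\pmod\ell .
\]
The lowest term of $P_r$ is $r!\,\lambda$, so $F_{a,b}$ has exactly $r-1$ unit roots.
The polynomial $F_{a,b}/(\lambda^2g)$ has degree $b-2-d\le b-1-L$.
The number of unit roots of $g$ is therefore at least
\[
r-1-(b-1-L)=L-m\ge c-L-1\ge\delta .
\]
Consequently, $P_r$ and $P_{r+\delta}$ have a common divisor $\gamma\in\mathbb F_\ell[\lambda]$
which is prime to $\lambda$ and has degree at least $\delta$.

We finish with the recurrence \eqref{eq:three} over $\mathbb F_\ell$.
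Its coefficients $n(n-1)$ are nonzero for $2\le n\le r$.
Running it downward gives $\gcd(P_r,P_{r+1})=\gcd(P_1,P_2)=\lambda$, so $\gamma$ is prime to $P_{r+1}$.
Running it upward gives $P_{r+\delta}\equiv MP_{r+1}\pmod{P_r}$, where $M$ is monic of degree
$\delta-1$. Hence $\gamma$ divides $M$, which contradicts $\deg\gamma\ge\delta$.
\end{proof}

\begin{corollary}
For every $k\ge1$ and $\lambda>0$, the Poisson distribution of order $k$ has at most two modes
(global maxima of the pmf), and no three consecutive probabilities are equal.
\end{corollary}

\begin{remark}
Two equal values do occur. For $k\ge2$, Lemma \ref{lem:cross} shows that any two of the curves
$\lambda\mapsto f_k(n;\lambda)$, $\lambda>0$, cross exactly once, unless both indices lie in $[1,k]$.
Theorem \ref{thm:main} says that no third curve passes through any of these crossing points.
\end{remark}

\begin{remark}
The theorem fails for general compound Poisson distributions with jumps in $\{1,\dots,k\}$, $k\ge2$.
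If jumps of size $j$ have rate $1/j$, the first $k+1$ probabilities are equal, because
$\exp\bigl(\sum_{j=1}^kx^j/j\bigr)=1+x+\dots+x^k+O(x^{k+1})$.
\end{remark}

\section{\label{sec:conc}Conclusion}
For every order and every rate, the pmf of the Poisson distribution of order $k$ takes each value at
most twice (Sec.~\ref{sec:three}). This rules out triple modes and runs of three equal probabilities.
For $k\ge2$, we also found the algebraic degree of the rate at which two probabilities agree,
provided that the smaller position is at most $k$ (Sec.~\ref{sec:irred}).
We have not determined that degree when both positions exceed $k$.
Nor have we decided whether two disjoint pairs of equal probabilities, at different heights, can
occur at the same rate.

\begin{thebibliography}{99}
\bibitem{Adelson}
R.M.~Adelson, ``Compound Poisson distributions''
{\it Operational Research Quarterly {\bf 17}, 73--75 (1966).}
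\bibitem{KP}
Y.~Kwon and A.N.~Philippou, ``The modes of the Poisson distribution of order 3 and 4''
{\it Entropy {\bf 25}, 699 (2023).}
\bibitem{ManeStructure}
S.R.~Mane, ``Structure of the probability mass function of the Poisson distribution of order $k$''
{\it arXiv:2309.13493 (2023).}
\bibitem{ManeAnalytical}
S.R.~Mane, ``Analytical proofs for the properties of the probability mass function of the Poisson
distribution of order $k$'' {\it arXiv:2310.00827 (2023).}
\bibitem{ManeAsymptotic}
S.R.~Mane, ``Asymptotic results for the Poisson distribution of order $k$''
{\it arXiv:2309.05190 (2023).}
\bibitem{ManeDouble}
S.R.~Mane, ``First double mode of the Poisson distribution of order $k$''
{\it arXiv:2309.09278 (2023).}
\bibitem{Schur}
I.~Schur, ``Einige S\"atze \"uber Primzahlen mit Anwendungen auf Irreduzibilit\"atsfragen, I, II''
{\it Sitzungsber. Preuss. Akad. Wiss. Berlin Phys.-Math. Kl., 125--136 and 370--391 (1929).}
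\bibitem{Filaseta}
M.~Filaseta, ``The irreducibility of all but finitely many Bessel polynomials''
{\it Acta Math. {\bf 174}, 383--397 (1995).}
\bibitem{AF}
M.~Allen and M.~Filaseta, ``A generalization of a second irreducibility theorem of I.~Schur''
{\it Acta Arith. {\bf 109}, 65--79 (2003).}
\bibitem{KM}
K.Y.~Kostadinova and L.D.~Minkova, ``On the Poisson process of order $k$''
{\it Pliska Stud. Math. Bulgar. {\bf 22}, 117--128 (2013).}
\bibitem{ManeConvex}
S.R.~Mane, ``Convexity and monotonicity of the probability mass function of the Poisson
distribution of order $k$'' {\it arXiv:2310.05671 (2023).}
\bibitem{Carlitz}
L.~Carlitz, ``Congruence properties of the polynomials of Hermite, Laguerre and Legendre''
{\it Math. Z. {\bf 59}, 474--483 (1954).}
\bibitem{Faulkner}
M.~Faulkner, ``On a theorem of Sylvester and Schur''
{\it J. London Math. Soc. {\bf 41}, 107--110 (1966).}
\bibitem{Lehmer}
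D.H.~Lehmer, ``On a problem of St\"ormer''
{\it Illinois J. Math. {\bf 8}, 57--79 (1964).}
\bibitem{Breusch}
R.~Breusch, ``Zur Verallgemeinerung des Bertrandschen Postulates, da{\ss} zwischen $x$ und $2x$
stets Primzahlen liegen'' {\it Math. Z. {\bf 34}, 505--526 (1932).}
\end{thebibliography}

\end{document}
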